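\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{claim}{Claim}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sn}{sn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}^1}

\begin{document}

\title{Sharp Length Bounds for the Proximal Point Method for Maxima of
Polynomials on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the proximal point method on a Hadamard manifold of fixed dimension $n\geq2$, applied to the maximum of $m$ polynomials of degree at most $r$ in normal coordinates. If the initial level set lies in a fixed ball and the proximal parameters exceed the Lipschitz constants of the gradients, then the generated sequence has length $O((mr)^{n-1})$. For all $r\geq2$ and $m\geq70n$ this order is attained, on every Hadamard manifold, by functions satisfying all the hypotheses of the convergence theorem of Bento, Ferreira and Oliveira. On hyperbolic space, if moreover $r\geq4$, the dependence of our bound on the radius and on the curvature is also sharp.
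\end{abstract}

\section{Introduction}
Let $M$ be a Hadamard manifold with distance $d$. Given $f:M\to\R$, a point $p^0$ and positive numbers $\lambda_k$, the proximal point method generates the sequence
\begin{equation}\label{eq:ppm}
p^{k+1}:=\argmin_{p\in M}\Big\{f(p)+\frac{\lambda_k}{2}d^2(p,p^k)\Big\}.
\end{equation}
Ferreira and Oliveira \cite{FO} analyzed it for convex $f$. Bento, Ferreira and Oliveira \cite{BFO} treated the nonconvex functions
\begin{equation}\label{eq:max}
f=\max\{f_1,\ldots,f_m\},
\end{equation}
where $\grad f_i$ is Lipschitz with constant $L_i$ and $\max_iL_i<\lambda_k\leq\bar\lambda$. They proved convergence to a minimizer, when one exists, if $f$ is convex on a convex level set and its subgradients have norm larger than some $\delta>0$ outside that set. Their theorem does not estimate the length
\[
\ell:=\sum_{k=0}^\infty d(p^k,p^{k+1}),
\]
and the number $m$ plays no role in its conclusion. It is natural to ask whether their hypotheses give a bound for $\ell$ that is independent of $m$, at least for very simple $f_i$, and, if not, what the cost of additional functions is.

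For convex $f$ on $\R^n$ there is no such cost: the length is at most a dimensional constant times the diameter of the initial level set, see \cite{MP} and \cite{DDDL}. Without convexity, finite length is usually deduced from the Kurdyka--\L{}ojasiewicz inequality \cite{K}; see \cite{AB} and \cite{BDLM} for linear spaces, \cite{BCO} and \cite{ABLS} for manifolds, and \cite{LT} for metric spaces. The resulting bounds involve a desingularizing function that depends on $f$. The work closest to ours is that of D'Acunto and Kurdyka \cite{DK}. They showed that the gradient trajectories of one polynomial of degree $r$ in the unit ball of $\R^n$ have length $O(r^{n-1})$, and that this order is sharp. To our knowledge, the sharp order for a maximum of several polynomials has not been determined.

We determine it here. Suppose that $n=\dim M\geq2$, that the $f_i$ are polynomials of degree at most $r$ in normal coordinates at a point $o$, and that the initial level set lies in the ball of center $o$ and radius $R$, on which the curvature is at least $-\kappa^2$. For $\lambda_k>\max_iL_i$ we prove
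\begin{equation}\label{eq:intro}
\ell\leq C_n\,\frac{\sinh(\kappa R)}{\kappa}\,(mr)^{n-1}.
\end{equation}
Conversely, for $r\geq2$ and $m\geq70n$ we construct functions that satisfy all the hypotheses of \cite{BFO} and have $\ell\geq c_nR(mr)^{n-1}$ for every choice of parameters allowed there. In particular, $m$ quadratics can force a length of order $m^{n-1}$. If the curvature equals $-\kappa^2$ and $r\geq4$, a variant of the construction attains \eqref{eq:intro} up to a dimensional constant. For a fixed ball, a constant parameter $\lambda$ and small $\delta$, it also follows that the worst-case number of steps before the convex level set is reached has order $\lambda(mr)^{n-1}/\delta$, in the same range $r\geq2$, $m\geq70n$.

As in \cite{K} and \cite{DK}, the upper bound comes from following the points of least slope in the level hypersurfaces. The difficulty is that these points may run along the curves where $n$ functions are active. Counting the intersections of these curves with a hyperplane gives the order $m^n$. For fixed degree, Sharir's theorem on envelopes \cite{Sh} lowers this count to $O(m^{n-1+\epsilon})$, but the count is not always $O(m^{n-1})$: the envelope of $m$ quartics in one variable can have superlinearly many breakpoints, see \cite{AS}. We therefore use an alternative. At a point of least slope, either fewer than $n$ functions already give the slope within a factor $\sqrt2$, or the point is a strict local minimizer of $f$ on a fixed proportion of the hyperplanes through it. Local minimizers can be counted without loss by Morse theory.

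Section~\ref{sec:not} fixes the notation and Section~\ref{sec:pre} collects the known results that we use. Section~\ref{sec:slope} contains the Euclidean estimate for the slopes of a maximum of polynomials, from which \eqref{eq:intro} is derived in Section~\ref{sec:ppm}. The lower bounds are proved in Section~\ref{sec:ex}, and Section~\ref{sec:fin} lists some remaining questions. The Appendix extends the bound $O(m^{n-1})$ to smooth functions taken from a fixed definable family.

\subsection{Notation and terminology}\label{sec:not}
Throughout, $M$ is a Hadamard manifold of dimension $n\geq2$. The symbols $C_n$ and $c_n$ stand for positive constants that depend only on $n$ and may change from line to line. The Riemannian norm and gradient are $\|\cdot\|$ and $\grad$, and the Euclidean ones are $|\cdot|$ and $\nabla$. We write $\Hm$ for Euclidean length measure and $L_f(c):=\{p:f(p)\leq c\}$.

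We fix $o\in M$, $R>0$ and normal coordinates $z=\exp_o^{-1}p\in\R^n$. A function on $M$ is called a \emph{polynomial} if it is a polynomial in $z$. Let $B_R$ be the closed ball with center $o$ and radius $R$. Put $\sn_\kappa(R):=\sinh(\kappa R)/\kappa$ for $\kappa>0$, and $\sn_0(R):=R$.

We need three consequences of Rauch's comparison theorem, see \cite{Sa}. First, $\exp_o^{-1}$ does not increase lengths. Second, if the sectional curvature is at least $-\kappa^2$ on $B_R$, then every smooth function $g$ satisfies
\begin{equation}\label{eq:rauch}
|\nabla(g\circ\exp_o)|\leq\Lambda\,\|\grad g\|\quad\text{on }B_R,\qquad\Lambda:=\sn_\kappa(R)/R.
\end{equation}
Third, if the curvature is at most $-\kappa^2$ on $B_R$, then a curve in $\{R'\leq|z|\leq R\}$, where $R'>0$, is at least $\sn_\kappa(R')$ times as long as its projection $z/|z|$ on the unit sphere.

\section{Maxima of smooth functions}\label{sec:pre}
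Let $f$ be given by \eqref{eq:max}, with each $f_i$ of class $C^\infty$, and let $I(p):=\{i:f_i(p)=f(p)\}$ be the set of active indices. The generalized subdifferential is
\[
\partial^\circ f(p)=\conv\{\grad f_i(p):i\in I(p)\},
\]
by Proposition 2.3.12 of \cite{Cl} read in a chart. A point $p$ is \emph{stationary} if $0\in\partial^\circ f(p)$. Our standing assumption on the method is the following.
\begin{itemize}
\item[{\bf h0)}] $L_f(f(p^0))\subset B_R\cap\Omega$, where $\Omega$ is an open convex set on which each $\grad f_i$ is Lipschitz with constant $L_i$, and $\lambda_k>\max_iL_i$ for all $k$.
\end{itemize}
Since the $f_i$ are smooth, constants $L_i$ exist whenever $\Omega$ is bounded. The additional hypotheses of Theorem 4.1 of \cite{BFO} are as follows, for some $c\in(\inf f,f(p^0))$ and $\delta>0$.
\begin{itemize}
\item[{\bf h1)}] $f$ has a minimizer.
\item[{\bf h2)}] The set $L_f(c)$ is convex and the restriction of $f$ to it is convex.
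\item[{\bf h3)}] $\|w\|>\delta$ whenever $c<f(p)\leq f(p^0)$ and $w\in\partial^\circ f(p)$.
\end{itemize}
We denote by $k_c$ the first index $k$ with $p^k\in L_f(c)$.

\begin{proposition}\label{prop:bfo}
Assume {\bf h0}, and let $p\in L_f(f(p^0))$ and $\lambda>\max_iL_i$. Then $f+(\lambda/2)d^2(\cdot,p)$ is strongly convex on $\Omega$ and has a unique minimizer $p_\lambda$ on $M$. Moreover, $f(p_\lambda)\leq f(p)$ and $\lambda\exp^{-1}_{p_\lambda}p\in\partial^\circ f(p_\lambda)$.
\end{proposition}
\begin{proof}
See Lemma 4.1 and Corollaries 3.1 and 4.1 of \cite{BFO}.
\end{proof}

\begin{corollary}\label{cor:seg}
Under {\bf h0}, the geodesic segment from $p^k$ to $p^{k+1}$ lies in $L_f(f(p^k))$.
\end{corollary}
\begin{proof}
The function $f+(\lambda_k/2)d^2(\cdot,p^k)$ dominates $f$, is convex on the segment, and is at most $f(p^k)$ at both ends.
\end{proof}

We also use the following form of the Oleinik--Petrovskii--Thom--Milnor bound.
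\begin{proposition}\label{prop:milnor}
A subset of $\R^\nu$ defined by at most $l$ simultaneous conditions $P=0$ or $P>0$, with polynomials $P$ of degree at most $D\geq1$, has at most $C(\nu,l)D^\nu$ connected components.
\end{proposition}
\begin{proof}
See \cite{BPR}.
\end{proof}

\section{Slopes of a maximum of polynomials}\label{sec:slope}
In this section $f_1,\ldots,f_m$ are polynomials on $\R^n$ of degree at most $r\geq1$, and $f$ is their maximum. Let $v(x)$ be the element of least norm of $\conv\{\nabla f_i(x):i\in I(x)\}$. The least slope at the level $t$ is
\[
S(t):=\inf\{|v(x)|:\ |x|\leq R,\ f(x)=t\}\in[0,+\infty].
\]
The function $|v(\cdot)|$ is lower semicontinuous. Hence so is $S$, and the infimum is attained when it is finite. Our aim is the following estimate.

\begin{theorem}\label{th:slope}
$\displaystyle\int_\R\frac{dt}{S(t)}\leq C_nR\,(mr)^{n-1}$.
\end{theorem}

By a dilation we may assume $R=1$, and we do so until the end of the section.

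\subsection{Strict local minimizers}
A local minimizer in $\nu$ variables may involve $\nu+1$ functions, which suggests a count of order $m^{\nu+1}$. One factor $m$ can be saved, because the minimizers are connected through saddle points, and a generic saddle point involves at most $\nu$ functions. This is an instance of the Morse theory of maximum functions, for which see \cite{JJT}. We give a direct proof.

\begin{lemma}\label{lem:min}
Let $g_1,\ldots,g_m$ be polynomials of degree at most $r$ on $\R^\nu$, $\nu\geq1$. Then $g=\max_ig_i$ has at most $C_\nu(mr)^\nu$ strict local minimizers in the closed unit ball.
\end{lemma}
\begin{proof}
\emph{Step 1: perturbation.} Take $N$ such minimizers. Choose disjoint closed balls in $\{|y|<3/2\}$ centered at them, so that $g$ is larger on each boundary sphere than at its center. Let $g_0(y):=A(|y|^2-3)$, with $A>0$ so large that $g_0<g$ for $|y|\leq3/2$ and $g_0>g$ for $|y|=2$. Put
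\[
G_i(y):=g_i(y)+b_i+\langle a,y\rangle,\qquad0\leq i\leq m,
\]
and define $G:=\max_{0\leq i\leq m}G_i$ for $|y|<2$ and $G:=G_0$ for $|y|\geq2$. If $a$ and $b$ are small, then $G=G_0$ near $\{|y|\geq2\}$ and $G$ has no stationary point in that set. Moreover, $G$ is continuous and coercive, and has a local minimizer in each of the $N$ balls.

For nonempty $J\subset\{0,\ldots,m\}$, let $Y_J$ be the set of points of $\{|y|<2\}$ where the $G_i$, $i\in J$, coincide. It does not depend on $a$. By Sard's theorem, applied to the differences of the $g_i$, we can choose $b$ so that, for every $J$,
\begin{itemize}
\item[(a)] the vectors $\nabla G_i(y)$, $i\in J$, are affinely independent at each $y\in Y_J$.
\end{itemize}
Thus $Y_J$ is empty or a manifold of dimension $\nu+1-|J|$. Let $G_J$ be the common restriction of these functions to $Y_J$. A point $y\in Y_J$ is critical for $G_J$ exactly when $a=-\sum_{i\in J}\alpha_i\nabla g_i(y)$ for some real $\alpha_i$ with sum $1$. The right-hand side defines a smooth map of $(y,\alpha)$ on a manifold of dimension $\nu$. If $y$ is restricted to $Y_{J'}$ with $J'\supsetneq J$, the domain has dimension less than $\nu$. Choosing $a$ to be a regular value of all these maps, we obtain:
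\begin{itemize}
\item[(b)] the critical points of $G_J$ are nondegenerate;
\item[(c)] none of them lies in a set $Y_{J'}$ with $J'\supsetneq J$.
\end{itemize}
By (a), the critical points of $G_J$ are the points of $Y_J$ where the Gram determinant of the $\nabla G_i$, $i\in J$, vanishes. They are isolated by (b), so Proposition~\ref{prop:milnor} bounds their number by $C_\nu r^\nu$. A stationary point of $G$ with active set $J$ is critical for $G_J$. Therefore $G$ has finitely many stationary points, and at most $C_\nu(m+1)^\nu r^\nu$ of them have $|J|\leq\nu$.

\emph{Step 2: local structure.} Let $y\in\R^\nu$ and $t=G(y)$. Suppose first that $y$ is not stationary. Then there is a direction $e$ in which all functions active at $y$ have negative derivative near $y$. For a fixed small $\theta>0$, every point $y'$ of $\{G<t\}$ close enough to $y$ is joined within this set to $y'+\theta e$, and then to $y+\theta e$. So $y$ lies in the closure of exactly one component of $\{G<t\}$.

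Suppose now that $y$ is stationary, with active set $J$ and convex multipliers $\alpha_i$. By (c), all $\alpha_i$ are positive. Put $H:=\sum_{i\in J}\alpha_iG_i$ and $u:=(G_i-H)_{i\in J}$. By (a), $u$ is a submersion at $y$ into the space $\{u:\sum\alpha_iu_i=0\}$, and on this space $\max_iu_i\geq\gamma|u|$ for some $\gamma>0$. Complete $u$ to coordinates $(u,w)$ centered at $y$, where $w$ restricts to Morse coordinates for $G_J$ on $Y_J=\{u=0\}$. Near $y$,
\[
G(u,w)=H(u,w)+\max_iu_i,\qquad dH(0,0)=0.
\]
Hence, on a small product of balls, $\theta\mapsto G(\theta u,w)$ is nondecreasing on $[0,1]$. If $|J|=\nu+1$, there is no variable $w$, and $y$ is a local minimizer. In general, each point of $\{G<t\}$ near $y$ is joined within this set to a point $(0,w)$. The set where a quadratic form is negative in a ball centered at $0$ has at most two components. So $y$ lies in the closure of at most two components of $\{G<t\}$.

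\emph{Step 3: counting.} Let $V$ be the finite set of local minimizers of $G$. By coercivity, every component of every set $\{G<t\}$ meets $V$. We define a graph on $V$. For each point $y$ lying in the closure of two components of $\{G<G(y)\}$, select an element of $V$ in each of them and join the two by an edge. By Step 2, such a point $y$ is stationary and has at most $\nu$ active indices. By Step 1, there are at most $C_\nu(mr)^\nu$ edges. Since $N\leq|V|$, it suffices to show that the graph is connected.

Suppose that $V$ is split into nonempty sets $V_1,V_2$ with no edge between them. Let $t$ be the infimum of the numbers $t'$ such that some path in $\{G<t'\}$ joins $V_1$ to $V_2$. As paths are compact, no such path lies in $\{G<t\}$. Thus $\{G<t\}$ is the disjoint union of $O_1$ and $O_2$, where $O_j$ is the union of the components that meet $V_j$. The compact sets
\[
K_j:=\overline{O_j}\cup\{y\in V_j:G(y)=t\},\qquad j=1,2,
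\]
cover $\{G\leq t\}$. They are disjoint: a local minimizer at level $t$ is not in the closure of $\{G<t\}$, and a point of $\overline{O_1}\cap\overline{O_2}$ would give an edge between $V_1$ and $V_2$. For $t'>t$ close to $t$, the set $\{G<t'\}$ lies in the union of disjoint open neighborhoods of $K_1$ and $K_2$, and its intersection with $V_j$ lies in $K_j$. It then contains no path from $V_1$ to $V_2$, contrary to the definition of $t$.
\end{proof}

\subsection{Fewer than $n$ functions}
For nonempty $J\subset\{1,\ldots,m\}$ with $|J|\leq n$, let $Z_J$ be the set of points of $\{|x|<2\}$ at which the $f_i$, $i\in J$, coincide and have linearly independent gradients. It is empty or a manifold of dimension $n+1-|J|$. For $x\in Z_J$, let $f_J(x)$ be the common value, and let $s_J(x)>0$ be the distance from $0$ to the affine hull of these gradients.

If $\tau$ is a unit tangent vector to $Z_J$ at $x$, then $\langle\cdot,\tau\rangle$ is constant on that affine hull, so $|df_J(\tau)|\leq s_J(x)$. By the area formula, every Borel subset $E$ of a one-dimensional submanifold of $Z_J$ satisfies
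\begin{equation}\label{eq:area}
\int_\R\ \sum_{x\in E,\ f_J(x)=t}\frac1{s_J(x)}\;dt\leq\Hm(E).
\end{equation}
The next lemma adapts the method of \cite{DK} to $Z_J$. A weight keeps the extremal points away from the singularities, so no general position is required.

\begin{lemma}\label{lem:few}
Let $1\leq|J|\leq n-1$ and put
\[
\omega_J(t):=\sup\{1/s_J(x):\ x\in Z_J,\ |x|\leq1,\ f_J(x)=t\},
\]
with $\sup\emptyset=0$. Then $\int_\R\omega_J(t)\,dt\leq C_nr^{n-1}$.
\end{lemma}
\begin{proof}
Let $P$ be the Gram determinant of the $\nabla f_i$, $i\in J$. Fix $j\in J$ and let $Q$ be the Gram determinant of the $\nabla f_i-\nabla f_j$, $i\in J\setminus\{j\}$, with $Q=1$ if $|J|=1$. On $Z_J$ both are positive and $s_J^2=P/Q$. For $\eta>0$ set
\[
U:=\frac{PQ}{P^2+\eta},\qquad W:=(4-|x|^2)U.
\]
Let $\omega^\eta(t)$ be the supremum of $\sqrt U$ on $\{|x|\leq1:f_i(x)=t\text{ for all }i\in J\}$. The functions $\omega^\eta$ are upper semicontinuous and increase to $\omega_J$ as $\eta\downarrow0$. It suffices to bound their integrals uniformly in $\eta$.

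The map
\[
Z_J\times\R^J\to\R^n,\qquad(x,\mu)\mapsto\sum_{i\in J}\mu_i\nabla f_i(x)-\nabla\log W(x),
\]
is smooth and its domain has dimension $n+1$. Choose a regular value $a$ with $|a|\leq1$. The preimage of $a$ is one-dimensional. By linear independence of the gradients, it lies in the graph of a smooth map $\mu=\mu(x)$ on $Z_J$. Hence its projection $\Gamma$ is a one-dimensional submanifold of $Z_J$, possibly empty.

A point of $Z_J$ belongs to $\Gamma$ exactly when the Gram determinant of the vectors $\nabla f_i$, $i\in J$, and $(P^2+\eta)^2(\nabla W+Wa)$ vanishes. So $\Gamma$ is defined by at most $n+2$ polynomial conditions of degree at most $C_nr$. For each $l$ and almost every $b$, the set $\Gamma\cap\{x_l=b\}$ is discrete by Sard's theorem. By Proposition~\ref{prop:milnor} in dimension $n-1$, it then has at most $C_nr^{n-1}$ points. Consequently,
\begin{equation}\label{eq:gamma}
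\Hm(\Gamma)\leq\sum_{l=1}^n\int_{-2}^2\#(\Gamma\cap\{x_l=b\})\,db\leq C_nr^{n-1}.
\end{equation}

Suppose that $\omega^\eta(t)>0$. Let $x_t$ maximize $W(x)\exp\langle a,x\rangle$ on the compact set $\{|x|\leq2:f_i(x)=t\text{ for all }i\in J\}$. The maximum is positive, so $x_t\in Z_J$, and the Lagrange multiplier rule gives $x_t\in\Gamma$. Moreover,
\[
3\,{\rm e}^{-1}\omega^\eta(t)^2\leq W(x_t)\exp\langle a,x_t\rangle\leq4\,{\rm e}^2/s_J(x_t)^2.
\]
Thus $\omega^\eta(t)\leq6/s_J(x_t)$, and the lemma follows from \eqref{eq:area} and \eqref{eq:gamma}.
\end{proof}

\subsection{Tips}
\begin{definition}\label{def:tip}
A point $x$ with $|x|\leq1$ and $v:=v(x)\neq0$ is a \emph{tip} if there is $J\subset I(x)$ with $|J|=n$ such that the vectors $\nabla f_i(x)$, $i\in J$, are the vertices of a simplex in the hyperplane $v+v^\perp$ which contains the disc
\[
\{v+w:\ w\perp v,\ |w|\leq|v|\}.
\]
\end{definition}
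In this situation $x\in Z_J$, $s_J(x)=|v|$, and $\tau(x):=v/|v|$ is tangent to the curve $Z_J$. The set $E$ of tips is semialgebraic. Assigning to each tip the first suitable $J$ in a fixed order, we split $E$ into disjoint Borel sets $E_J\subset Z_J$.

\begin{lemma}\label{lem:tip}
$\Hm(E)\leq C_n(mr)^{n-1}$.
\end{lemma}
\begin{proof}
For a unit vector $\xi$, let $E^\xi:=\{x\in E:|\langle\tau(x),\xi\rangle|>1/\sqrt2\}$. Take $x\in E^\xi$ and a unit vector $u\perp\xi$. Write $u=\beta\tau(x)+u'$ with $u'\perp v$. Then $|\beta|<1/\sqrt2<|u'|$. The simplex of Definition~\ref{def:tip} contains $v+|v|u'/|u'|$, and therefore
\[
\max_{i\in I(x)}\langle\nabla f_i(x),u\rangle\geq|v|(\beta+|u'|)>0.
\]
It follows that $x$ is a strict local minimizer of $f$ on the hyperplane $x+\xi^\perp$. We apply Lemma~\ref{lem:min} with $\nu=n-1$ on each hyperplane $\{\langle x,\xi\rangle=b\}$, taking $b\xi$ as origin. Together with the area formula, this gives
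\[
\int_{E^\xi}|\langle\tau,\xi\rangle|\,d\Hm=\int_{-1}^1\#\{x\in E^\xi:\langle x,\xi\rangle=b\}\,db\leq C_n(mr)^{n-1}.
\]
By Fubini's theorem and rotation invariance, the mean of the left-hand side over $\xi$ equals $c_n\Hm(E)$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:slope}}
\begin{proof}
If $S(t)=0$, then for some $J$ the number $t$ is a critical value of the smooth function $(x,\alpha)\mapsto\sum_{i\in J}\alpha_if_i(x)$ on $\R^n\times\{\sum\alpha_i=1\}$. By Sard's theorem these levels form a null set.

Let $0<S(t)<\infty$. Choose $x$ with $|x|\leq1$, $f(x)=t$ and $|v(x)|=S(t)$, and write $v=v(x)$. Take a minimal $J\subset I(x)$ such that $v\in\conv\{\nabla f_i(x):i\in J\}$. These gradients are affinely independent, and their weights in $v$ are positive. Since $v$ has least norm, $\langle\nabla f_i(x),v\rangle\geq|v|^2$ for all active $i$, and averaging shows that equality holds for $i\in J$. So the gradients indexed by $J$ lie in $v+v^\perp$, which does not contain $0$. They are therefore linearly independent, $|J|\leq n$, $x\in Z_J$ and $s_J(x)=S(t)$.

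If $|J|<n$, then $1/S(t)\leq\omega_J(t)$. If $|J|=n$ and $x$ is not a tip, the simplex spanned by these gradients contains the center $v$ of the disc in Definition~\ref{def:tip}, but not the whole disc. One of its facets then meets the disc, and so contains a vector of norm at most $\sqrt2|v|$. The index set $J'$ of this facet has $n-1$ elements, and $1/S(t)\leq\sqrt2\,\omega_{J'}(t)$. In all cases,
\[
\frac1{S(t)}\leq\sqrt2\sum_{1\leq|J|\leq n-1}\omega_J(t)+\sum_{x\in E,\ f(x)=t}\frac1{|v(x)|}.
\]
The first sum has at most $m^{n-1}$ terms, each of which is estimated by Lemma~\ref{lem:few}. By \eqref{eq:area}, applied to the sets $E_J$, the integral of the second sum is at most $\Hm(E)$. Lemma~\ref{lem:tip} completes the proof.
\end{proof}

\section{Length of the Proximal Sequence}\label{sec:ppm}
We return to the manifold and prove the upper bound.

\begin{theorem}\label{th:upper}
Let $f$ be the maximum of $m$ polynomials of degree at most $r\geq1$ on $M$. Assume {\bf h0}, and let the sectional curvature be at least $-\kappa^2$ on $B_R$. Then the sequence \eqref{eq:ppm} satisfies
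\[
\ell\leq C_n\sn_\kappa(R)\,(mr)^{n-1}.
\]
If in addition $\lambda_k\leq\bar\lambda$ for all $k$ and {\bf h3} holds, then
\[
k_c\leq1+C_n\sn_\kappa(R)\,(mr)^{n-1}\,\frac{\bar\lambda}{\delta}.
\]
\end{theorem}

\begin{remark}
Hypothesis {\bf h2} is not used. The bound for $\ell$ does not depend on the coefficients of the $f_i$, on the $L_i$, or on the $\lambda_k$.
\end{remark}

Let $S$ be the function of Section~\ref{sec:slope} associated with $f\circ\exp_o$, and let $\Lambda$ be as in \eqref{eq:rauch}. The next lemma is a variant of an estimate for proximal steps in Hilbert spaces given in \cite{BDLM}. It only requires the $f_i$ to be smooth, and it allows stationary values between the two levels.

\begin{lemma}\label{lem:step}
Under {\bf h0}, for every $k$,
\[
d(p^k,p^{k+1})\leq4\Lambda\int_{f(p^{k+1})}^{f(p^k)}\frac{dt}{S(t)}.
\]
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:bfo} with $p=p^k$ and $\lambda\geq\lambda_k$. The point $p_\lambda$ is unique and stays in a compact set, so it depends continuously on $\lambda$. Put $\varrho(\lambda):=d(p,p_\lambda)$ and $t(\lambda):=f(p_\lambda)\leq f(p)$. For $\lambda<\lambda'$, the minimality of $p_\lambda$ and of $p_{\lambda'}$ gives
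\begin{equation}\label{eq:mono}
\frac\lambda2\big(\varrho(\lambda)^2-\varrho(\lambda')^2\big)\leq t(\lambda')-t(\lambda)\leq\frac{\lambda'}2\big(\varrho(\lambda)^2-\varrho(\lambda')^2\big).
\end{equation}
Hence $\varrho$ is nonincreasing and $t$ is nondecreasing. Also $\varrho(\lambda)\to0$ as $\lambda\to\infty$, because $\lambda\varrho(\lambda)^2/2\leq f(p)-\min f$.

Each level in $[t(\lambda),t(2\lambda)]$ equals $f(p_\mu)$ for some $\mu\in[\lambda,2\lambda]$. The set $\partial^\circ f(p_\mu)$ contains a vector of norm $\mu\varrho(\mu)\leq2\lambda\varrho(\lambda)$. Applying \eqref{eq:rauch} to the corresponding convex combination of the $f_i$, we get $S\leq2\Lambda\lambda\varrho(\lambda)$ on this interval. If $\varrho(\lambda)>0$, then \eqref{eq:mono} yields
\[
\int_{t(\lambda)}^{t(2\lambda)}\frac{dt}{S(t)}\geq\frac{\varrho(\lambda)^2-\varrho(2\lambda)^2}{4\Lambda\varrho(\lambda)}\geq\frac{\varrho(\lambda)-\varrho(2\lambda)}{4\Lambda}.
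\]
The inequality between the outer terms is trivial if $\varrho(\lambda)=0$. Summing over $\lambda=2^j\lambda_k$, $j\geq0$, proves the lemma.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:upper}}
\begin{proof}
The intervals $[f(p^{k+1}),f(p^k)]$ do not overlap. So the first assertion follows from Lemma~\ref{lem:step} and Theorem~\ref{th:slope}, since $\Lambda R=\sn_\kappa(R)$. If $p^{k+1}\notin L_f(c)$, then Proposition~\ref{prop:bfo} and {\bf h3} give $\lambda_kd(p^k,p^{k+1})>\delta$. This can happen for at most $\bar\lambda\ell/\delta$ indices $k$.
\end{proof}

\section{Examples}\label{sec:ex}
The two examples of this section show that the order in Theorem~\ref{th:upper} cannot be lowered, even under all the hypotheses of \cite{BFO}.

\begin{theorem}\label{th:lower}
Let $m\geq70n$ and $r\geq2$. In each item below there are a maximum $f$ of $m$ polynomials of degree at most $r$ and a point $p^0$ such that $L_f(f(p^0))\subset B_R$ and {\bf h1}, {\bf h2}, {\bf h3} hold, with the stated additional property.
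\begin{itemize}
\item[i)] On any Hadamard manifold, every bounded sequence $\{\lambda_k\}$ allowed by {\bf h0} gives $\ell\geq c_nR\,(mr)^{n-1}$.
\item[ii)] Let $\lambda>0$, and let $\delta>0$ be small enough in terms of $M,o,R,m,r,\lambda$. Then {\bf h3} holds with this $\delta$, {\bf h0} holds with $\lambda_k\equiv\lambda$, and, with $\Lambda$ as in \eqref{eq:rauch},
\[
k_c\geq c_n\frac R\Lambda\,(mr)^{n-1}\,\frac\lambda\delta.
\]
\item[iii)] If $r\geq4$ and the curvature is at most $-\kappa^2$ on $B_R$, every bounded sequence $\{\lambda_k\}$ allowed by {\bf h0} gives $\ell\geq c_n\sn_\kappa(R)\,(mr)^{n-1}$.
\end{itemize}
\end{theorem}

By Corollary~\ref{cor:seg}, the method cannot cut across the complement of the initial level set. We make this set a corridor in which each coordinate oscillates many times while the next one crosses an interval once. Such chains of oscillations, built from Chebyshev polynomials, occur in \cite{DK} and in Nesterov's Chebyshev--Rosenbrock functions, see \cite{GO}. Here the oscillation is assembled from many polynomials, so that its frequency is proportional to $mr$.

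\subsection{Example}\label{sec:ex1}
Let $b\geq1$ be an integer, let $D\geq2$ be even, and put
\[
N:=bD,\qquad h(y):=4+2\cos(\pi Ny).
\]
Divide $[3,5]$ into $32b$ equal intervals, with midpoints $y_1,\ldots,y_{32b}$. Let $T_j$ be the Taylor polynomial of $h$ of degree $D-1$ at $y_j$. For $\sigma=\pm1$ and $1\leq j\leq32b$ define
\[
e_j(y):=\frac{2(\pi N)^D(y-y_j)^D}{D!},\qquad u_{\sigma,j}:=-\sigma T_j-2e_j,\qquad u_{\sigma,0}:=-6.
\]

\begin{claim}\label{cl:one}
\begin{itemize}
\item[a)] $u_{\sigma,j}\leq-\sigma h$ on $\R$ for all $j\geq0$.
\item[b)] If $y\in[3,5]$, then $\max_ju_{\sigma,j}(y)\geq-\sigma h(y)-1/2$.
\item[c)] If $j\geq1$ and $u_{\sigma,j}(y)\geq-6$, then $y>2$ and $|u_{\sigma,j}'(y)|\leq1200N$.
\end{itemize}
\end{claim}
\begin{proof}
Taylor's formula gives $|h-T_j|\leq e_j$ and $|h'-T_j'|\leq|e_j'|$. Thus, for $j\geq1$,
\[
-\sigma h-3e_j\leq u_{\sigma,j}\leq-\sigma h-e_j.
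\]
Since $|h|\leq6$, item a follows. From $(D/{\rm e})^D\leq D!\leq D^D$ we obtain
\[
2\big(\pi b|y-y_j|\big)^D\leq e_j(y)\leq2\big({\rm e}\pi b|y-y_j|\big)^D.
\]
If $|y-y_j|\leq1/(32b)$, then $e_j(y)\leq2({\rm e}\pi/32)^2<1/6$. This proves item b.

In item c we have $e_j(y)\leq12$. Hence $\pi b|y-y_j|\leq\sqrt6$, so that $|y-y_j|<1$ and $y>2$. If $|y-y_j|\geq1/(32b)$, then $|e_j'(y)|=De_j(y)/|y-y_j|\leq384N$. The same bound holds at smaller distances from $y_j$, since it holds at distance $1/(32b)$ and $|e_j'|$ increases with the distance. Therefore $|u_{\sigma,j}'(y)|\leq|h'(y)|+3|e_j'(y)|\leq1200N$.
\end{proof}

Put $A:=50n$ and $\Delta:=4A^{n-1}$. Let $F:\R^n\to\R$ be the maximum of the polynomials
\begin{align*}
q(x)&:=|x|^2,\\
a_i(x)&:=A^{i-1}(x_i-1),&&2\leq i\leq n,\\
w_{i,\sigma,j}(x)&:=4\Delta\big(\sigma x_i+u_{\sigma,j}(x_{i+1})\big)-\Delta,&&1\leq i\leq n,\ \sigma=\pm1,\ 0\leq j\leq32b,
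\end{align*}
where for $i=n$ only the constant $u_{\sigma,0}$ is used. There are $3n+64b(n-1)<70nb$ of them, and their degrees are at most $D$. We call the $w_{i,\sigma,j}$ \emph{walls}. Let $x^0:=(6,\ldots,6,5)$.

\begin{claim}\label{cl:level}
We have $F(x^0)=\Delta$, and $F(x)\geq|x|^2$ with equality for $|x|\leq1$. If $F(x)\leq\Delta$, then $x\in(-7,7)^n$ and, for $i<n$,
\begin{equation}\label{eq:corr}
x_{i+1}\in[3,5]\quad\Longrightarrow\quad|x_i-h(x_{i+1})|\leq1.
\end{equation}
\end{claim}
\begin{proof}
As $N$ is even, $x^0_i=h(x^0_{i+1})$ for $i<n$. By Claim~\ref{cl:one}a, and since $|x_n^0|<6$, all walls are negative at $x^0$. The largest of the other values is $a_n(x^0)=\Delta$. If $|x|\leq1$, then $a_i(x)\leq0$, and the walls are negative because $u_{\sigma,j}\leq-6$ on $[-1,1]$ by Claim~\ref{cl:one}c. Finally, $F(x)\leq\Delta$ implies $\sigma x_i+u_{\sigma,j}(x_{i+1})\leq1/2$ for all walls. Taking $j=0$ gives $|x_i|<7$, and Claim~\ref{cl:one}b gives \eqref{eq:corr}.
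\end{proof}

\begin{claim}\label{cl:slope}
If $0<F(x)\leq\Delta$, then every convex combination $v$ of the gradients active at $x$ satisfies
\[
|v|\geq\min\Big\{\sqrt{F(x)},\ \tfrac12(2400N)^{1-n}\Big\}.
\]
\end{claim}
\begin{proof}
Suppose that no wall with $j\geq1$ is active. Then all active functions are convex and are nonpositive at $0$. Hence $\langle v,x\rangle\geq F(x)$, and $|v|\geq F(x)/|x|\geq\sqrt{F(x)}$.

Suppose now that some wall with $j\geq1$ is active. For any such wall $w_{i,\sigma,j}$, comparison with $w_{i,\sigma,0}$ shows that Claim~\ref{cl:one}c applies at $y=x_{i+1}$. Thus $F(x)\geq a_{i+1}(x)>A^i$. Since $x\in(-7,7)^n$, neither $q$ nor, when $i\geq2$, the function $a_i$ is active.

Say that $w_{i,\sigma,j}$ has rank $i$ and sign $\sigma$, and that $a_i$ has rank $i$ and sign $+1$. We check that active functions of equal rank have equal sign. An active wall is positive. For $i<n$ it therefore satisfies $\sigma(x_i-h(x_{i+1}))>0$, by Claim~\ref{cl:one}a, and for $j=0$ it satisfies $\sigma x_i>6$. So active walls of equal rank have equal sign. If $a_i$ is active, then $x_i>1$ and, as shown above, every active wall of rank $i$ has $j=0$. Its sign is then $+1$.

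Let $\sigma_i$ be the common sign in rank $i$, or $+1$ if no function of that rank is active. Define $\xi\in\R^n$ by $\xi_i:=\sigma_i(2400N)^{n-i}$. By Claim~\ref{cl:one}c, an active wall of rank $i$ has derivative at least $2\Delta|\xi_i|\geq1$ in the direction $\xi$. An active $a_i$ also has derivative at least $1$. Hence $\langle v,\xi\rangle\geq1$, while $|\xi|\leq2(2400N)^{n-1}$.
\end{proof}

\begin{claim}\label{cl:cross}
Every continuous path in $\{F\leq\Delta\}$ from $x^0$ to $\{F<1\}$ contains $(2N)^{n-1}$ nonoverlapping arcs, on each of which $x_1$ passes from one endpoint of $[3,5]$ to the other.
\end{claim}
\begin{proof}
The coordinate $x_n$ goes from $5$ to a value less than $1$, so it crosses $[3,5]$. During a crossing by $x_{i+1}$, consider the first times at which this coordinate takes the values $l/N$, $3N\leq l\leq5N$. These times are monotone in $l$, and $h(l/N)$ is alternately $6$ and $2$. By \eqref{eq:corr}, the corresponding values of $x_i$ are alternately at least $5$ and at most $3$. So each crossing by $x_{i+1}$ contains $2N$ nonoverlapping crossings by $x_i$. The claim follows by induction.
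\end{proof}

\begin{proof}[Proof of items i and ii of Theorem~\ref{th:lower}]
Take $b=\lfloor m/(70n)\rfloor$ and $D=2\lfloor r/2\rfloor$, so that $N\geq c_nmr$. Put $\rho:=R/(7\sqrt n)$ and, for $\theta>0$,
\[
f(\exp_oz):=\theta F(z/\rho),\qquad p^0:=\exp_o(\rho x^0),\qquad c:=\theta/4.
\]
After repeating some of the functions, $f$ is a maximum of exactly $m$ polynomials. By Claim~\ref{cl:level}, $L_f(f(p^0))$ lies in the interior of $B_R$, and $o$ is the only minimizer. The set $L_f(c)$ is the ball of center $o$ and radius $\rho/2$, on which $f=\theta\rho^{-2}d^2(\cdot,o)$. Thus {\bf h1} and {\bf h2} hold. By Claim~\ref{cl:slope} and \eqref{eq:rauch}, {\bf h3} holds with
\begin{equation}\label{eq:delta}
\delta=\frac{\theta}{3\rho\Lambda(2400N)^{n-1}}.
\end{equation}

Let $\{\lambda_k\}$ be bounded and satisfy {\bf h0}. Then $k_c$ is finite by Theorem~\ref{th:upper}. By Corollary~\ref{cor:seg}, the broken geodesic through $p^0,\ldots,p^{k_c}$ stays in $L_f(f(p^0))$. Since $\exp_o^{-1}$ does not increase lengths, Claim~\ref{cl:cross} gives
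\begin{equation}\label{eq:low}
\sum_{k<k_c}d(p^k,p^{k+1})\geq2\rho(2N)^{n-1}.
\end{equation}
This proves item i.

For item ii, define $\theta$ by \eqref{eq:delta} and let $\Omega$ be the interior of $B_R$. The Lipschitz constants of the gradients are proportional to $\theta$, so they are less than $\lambda$ when $\delta$ is small. By \eqref{eq:ppm} we have $(\lambda/2)d^2(p^k,p^{k+1})\leq f(p^k)-f(p^{k+1})$, and hence $\sum_kd^2(p^k,p^{k+1})\leq2\theta\Delta/\lambda$. The Cauchy--Schwarz inequality, \eqref{eq:low} and \eqref{eq:delta} now give
\[
k_c\geq\frac{2\lambda\rho^2(2N)^{2n-2}}{\theta\Delta}\geq c_n\frac R\Lambda\,N^{n-1}\,\frac\lambda\delta.\qedhere
\]
\end{proof}

\begin{remark}
For $r=2$, every function in this example is affine or a concave quadratic, except for one multiple of $d^2(\cdot,o)$.
\end{remark}

\subsection{Example}
To make use of negative curvature, we place the corridor in a thin shell next to the boundary of $B_R$, with the fastest coordinate running along the shell.

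\begin{proof}[Proof of item iii of Theorem~\ref{th:lower}]
Let $F$ be the function of Section~\ref{sec:ex1} with $b=\lfloor m/(70n)\rfloor$ and $D=2\lfloor r/4\rfloor$. Again $N\geq c_nmr$. Choose $R'\in(3R/4,R)$ with $\sn_\kappa(R')\geq\sn_\kappa(R)/2$. Put $\rho:=R/(14\sqrt n)$ and define
\begin{gather*}
\Phi(z):=\Big(\frac{z_1}\rho,\ldots,\frac{z_{n-1}}\rho,\ 7-14\,\frac{R^2-|z|^2}{R^2-R'^2}\Big),\\
f(\exp_oz):=\max\big\{F(\Phi(z)),\ -2\Delta z_n/R\big\}.
\end{gather*}
This is a maximum of at most $m$ polynomials of degree at most $2D\leq r$.

If $\Phi(z)\in(-7,7)^n$, then $R'<|z|<R$ and $\sum_{i<n}z_i^2<R^2/4$, so $|z_n|>R/2$. The part $O$ of $\Phi^{-1}((-7,7)^n)$ where $z_n>0$ is mapped diffeomorphically onto the cube by $\Phi$. The function $-2\Delta z_n/R$ is negative on $O$, hence inactive there, and it exceeds $\Delta$ on the other part. Therefore $L_f(\Delta)\subset\exp_oO\subset B_R$, and in the chart $\Phi$ on $O$ the function $f$ equals $F$. Let $p^0$ correspond to $x^0$ in this chart.

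By Claim~\ref{cl:level}, $f$ has a unique minimizer, near which it equals $|\Phi|^2$. Its Riemannian Hessian is positive definite at that point. So $f$ is convex on a small geodesic ball around the minimizer, and this ball contains $L_f(c)$ for small $c\in(0,1)$. This gives {\bf h1} and {\bf h2}. Claim~\ref{cl:slope} and the compactness of $L_f(\Delta)$ give {\bf h3} for some $\delta>0$.

As before, the broken geodesic through $p^0,\ldots,p^{k_c}$ stays in $L_f(\Delta)$ and contains $(2N)^{n-1}$ nonoverlapping arcs on which $z_1$ passes between $3\rho$ and $5\rho$. On each of them $z_1/|z|$ changes by at least $5\rho/R-3\rho/R'\geq\rho/R$. The third comparison in Section~\ref{sec:not} yields
\[
\ell\geq\sn_\kappa(R')\,\frac\rho R\,(2N)^{n-1}\geq c_n\sn_\kappa(R)\,(mr)^{n-1}.\qedhere
\]
\end{proof}

\section{Final Remarks}\label{sec:fin}
Hypotheses {\bf h1}--{\bf h3} guarantee convergence to a minimizer, but for $m\geq70n$ and $r\geq2$ they do not reduce the worst-case order of the length. In particular, they give no bound that is uniform in $m$ and $\delta$, even for quadratics. This limits the quantitative statements available for the lower-$C^2$ functions proposed at the end of \cite{BFO}. By Lemma~\ref{lem:step} and Theorem~\ref{th:lower}, applied with $M=\R^n$, Theorem~\ref{th:slope} is sharp in the same range of $m$ and $r$.

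We have not optimized the dependence of the constants on $n$. We also do not know whether the factor $\sn_\kappa(R)$ is needed in full when $r$ is $2$ or $3$.

\section{Appendix}
The exponent of $m$ does not depend on the functions being polynomials. We use the following property of an o-minimal structure on the real field, see \cite{DM}: the members of a definable family of sets have a uniformly bounded number of connected components.

\begin{proposition}
Let $\varphi:M\times\mathcal T\to\R$, where $\mathcal T\subset\R^l$, be of class $C^\infty$ in the first variable. Suppose that $(z,\tau)\mapsto\varphi(\exp_oz,\tau)$ is definable on $\{|z|<3R\}\times\mathcal T$ in an o-minimal structure. There is a constant $C$, depending only on $M,o,R$ and $\varphi$, such that $\ell\leq Cm^{n-1}$ whenever $f=\max_{1\leq i\leq m}\varphi(\cdot,\tau_i)$, with $\tau_i\in\mathcal T$, and {\bf h0} holds.
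\end{proposition}
\begin{proof}
In Section~\ref{sec:slope} the degree entered only through two applications of Proposition~\ref{prop:milnor}: to the critical set of $G_J$ in Lemma~\ref{lem:min}, and to the sets $\Gamma\cap\{x_l=b\}$ in Lemma~\ref{lem:few}. After the dilation to $R=1$, these sets lie in $\{|x|<3\}$. Each is described by at most $n$ of the functions $\varphi(\cdot,\tau_i)$, their derivatives of order at most two, and a number of real parameters bounded in terms of $n$. Partial derivatives of definable functions are definable. Hence these sets belong to finitely many definable families that do not depend on $m$, and their numbers of components are bounded by a constant. The set of tips is definable, and so is Borel.

All other steps of Section~\ref{sec:slope} use only smoothness. Thus $\int dt/S(t)\leq Cm^{n-1}$, and Lemma~\ref{lem:step} gives the result.
\end{proof}

For instance, if $M$ is real analytic, the proposition applies to maxima of the functions $\alpha_i+\beta_id^2(\cdot,y_i)$ with $\alpha_i,\beta_i\in\R$ and $y_i\in B_R$, since restricted analytic functions generate an o-minimal structure \cite{DM}.

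\begin{thebibliography}{99}

\bibitem{AS} P. K. Agarwal and M. Sharir, Davenport--Schinzel sequences and their geometric applications, in \emph{Handbook of Computational Geometry}, North-Holland, 2000, 1--47.

\bibitem{ABLS} V. S. Amaral, M. A. de A. Bortoloti, J. O. Lopes and G. N. Silva, An adaptive proximal point method for nonsmooth and nonconvex optimization on Hadamard manifolds, arXiv:2511.14724, 2025.

\bibitem{AB} H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, \emph{Math. Program.} 116 (2009), 5--16.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, On the Betti numbers of sign conditions, \emph{Proc. Amer. Math. Soc.} 133 (2005), 965--974.

\bibitem{BCO} G. C. Bento, J. X. da Cruz Neto and P. R. Oliveira, A new approach to the proximal point method: convergence on general Riemannian manifolds, \emph{J. Optim. Theory Appl.} 168 (2016), 743--755.

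\bibitem{BFO} G. C. Bento, O. P. Ferreira and P. R. Oliveira, Proximal point method for a special class of nonconvex functions on Hadamard manifolds, arXiv:0809.2594, version dated April 13, 2010.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of \L{}ojasiewicz inequalities: subgradient flows, talweg, convexity, \emph{Trans. Amer. Math. Soc.} 362 (2010), 3319--3363.

\bibitem{Cl} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{DK} D. D'Acunto and K. Kurdyka, Bounding the length of gradient trajectories, \emph{Ann. Polon. Math.} 127 (2021), 13--50.

\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, \emph{J. Geom. Anal.} 25 (2015), 1211--1239.

\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

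\bibitem{FO} O. P. Ferreira and P. R. Oliveira, Proximal point algorithm on Riemannian manifolds, \emph{Optimization} 51 (2002), 257--270.

\bibitem{GO} M. G\"urb\"uzbalaban and M. L. Overton, On Nesterov's nonsmooth Chebyshev--Rosenbrock functions, \emph{Nonlinear Anal.} 75 (2012), 1282--1289.

\bibitem{JJT} H. Th. Jongen, P. Jonker and F. Twilt, \emph{Nonlinear Optimization in Finite Dimensions}, Kluwer, 2000.

\bibitem{K} K. Kurdyka, On gradients of functions definable in o-minimal structures, \emph{Ann. Inst. Fourier} 48 (1998), 769--783.

\bibitem{LT} A. S. Lewis and T. Tian, The complexity of first-order optimization methods from a metric perspective, arXiv:2305.03208, 2023.

\bibitem{MP} P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, \emph{Geom. Dedicata} 38 (1991), 211--227.

\bibitem{Sa} T. Sakai, \emph{Riemannian Geometry}, Amer. Math. Soc., 1996.

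\bibitem{Sh} M. Sharir, Almost tight upper bounds for lower envelopes in higher dimensions, \emph{Discrete Comput. Geom.} 12 (1994), 327--345.

\end{thebibliography}

\end{document}
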